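# The Two-Tone Dynamic Range of Few-bit ADCs: Exact Exponents for Detection and Frequency Identification

Claude

*Autonomous unpublished manuscript*

**Abstract**—How weak can a sinusoid be, beside a strong one, and still be assigned its correct frequency from $N$ coarsely quantized I/Q samples? This paper answers the question up to a logarithmic factor as $N\to\infty$. The thresholds are fixed, the Gaussian noise level is known and bounded, and the frequencies and phases are independent and uniform. The strong tone must cross a threshold in each channel and graze none. There turn out to be two limits. Without noise, the weak tone can be detected down to amplitude $N^{-1+o(1)}$. For almost every strong amplitude, its frequency can be identified only down to $N^{-q/(q+1)+o(1)}$, where $q-1$ is the number of distinct nonzero threshold magnitudes crossed. For a uniform $B$-bit converter with all thresholds crossed, this exponent is $1/2,\ 2/3,\ 4/5,\ 8/9$ for $B=1,2,3,4$. The best fixed thresholds give $1-2^{-B-1}$. Between the two limits, no receiver can separate the weak tone from polynomially many intermodulation ghosts, even if it knows the strong tone. A receiver that does not know the strong tone attains both exponents.

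**Index Terms**—Instantaneous dynamic range, low-resolution quantization, weak signal detection, line spectral estimation, Diophantine approximation.

## I. Introduction

Few-bit analog-to-digital converters (ADCs) make wideband radar arrays affordable, but they can hide a distant target behind a near one. The usual measure of this effect is the instantaneous dynamic range (DR): the largest power ratio of two simultaneous tones at which both are reported correctly [1], [2].

The DR is normally measured for one algorithm at a time. An FFT-based one-bit receiver reaches about 5 dB [2]. The generalized Newtonized orthogonal matching pursuit (GNOMP) of Zhu, Zhang, Zhang, Fang and Qu reaches about 10, 22 and 30 dB with one, two and three bits at $N=512$ [1]. Such figures do not separate the limitations of the algorithm from those of the converter. This paper determines how the best possible DR grows with $N$, and how that growth depends on the thresholds and the noise.

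### A. Related Work

One line of work computes the spectrum at the quantizer output. It is classical that a hard limiter produces intermodulation products, including a mirror image of the weak tone about the strong one [3], [4]. Jin et al. [5] study the false alarms that these products cause in one-bit radar. These results describe the output spectrum and leave open whether nonlinear processing can remove the products.

A second line uses Fisher information. Cramér–Rao bounds for quantized sinusoids appear in [6]–[8], and [8] finds that the one-bit bound scales as $\mathrm{SNR}^{-1/2}$ at high signal-to-noise ratio (SNR). A recent analysis of one-bit detection in clutter assumes a low SNR per sample [9]. The closest work is [1]. It treats the interference as known, derives the SNR loss of a Rao test, and uses a conjectured distribution to predict the probability of detection in the correct frequency bin. Without noise, accuracy of order $1/N$ from threshold crossings is familiar from oversampled conversion [10].

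A third line changes the converter. Feuillen et al. [11] exhibit radar scenes with identical one-bit outputs and propose dithering. Recovery guarantees are known with dither [12] and with noise shaping [13]. Asymmetric thresholds are known to help in a different problem, channel capacity at low SNR [14].

To our knowledge, no earlier work gives matching upper and lower bounds on the DR over all receivers, or shows that detection and frequency identification have different exponents.

### B. Main Contributions

All results concern the two-tone model of Section II.

First, we prove a converse for every receiver, including one that is told the strong tone. The weak frequency $\omega_2$ is confused with ghosts $\omega_2+4m\omega_1$, where $\omega_1$ is the strong frequency. The dangerous integers $m$ are those that nearly annihilate all the angles at which the strong tone crosses the thresholds.

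Second, we show that intermodulation ghosts are the only obstruction. A likelihood receiver that knows neither tone matches the converse within a logarithmic factor in amplitude.

Finally, we compute the DR exponent for almost every admissible strong amplitude. Three consequences stand out:

- At zero noise, a $B$-bit converter with suitable offsets has a larger exponent than a uniform $(B+1)$-bit converter.
- For a sign quantizer, reducing the noise can reduce the exponent.
- A uniform two-bit converter driven exactly at full scale has the exponent of a sign quantizer.

The almost-everywhere statements use a theorem of Kleinbock and Margulis [15]. Comparing likelihoods on a net through Hellinger distances is a standard method going back to Le Cam [16].

Section II gives the model, Section III the limits, and Section IV the receiver. Section V concludes, and the longer proofs are in the Appendix.

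We write $\mathbb T=\mathbb R/2\pi\mathbb Z$, $\mathrm j$ for the imaginary unit, and $\|x\|$ for the distance from $x$ to $2\pi\mathbb Z$. The relation $a\lesssim b$ means $a\le Cb$, where $C$ may depend on the quantizer and the strong amplitude but not on $N$, the noise level or the weak amplitude.

## II. Problem Setup

For $n=0,\dots,N-1$, let
$$
S_n=Ae^{\mathrm j\theta_n}+\varepsilon e^{\mathrm j\psi_n},\qquad \theta_n=\phi_1+n\omega_1,\qquad \psi_n=\phi_2+n\omega_2 .
$$
We call $\Theta=(A,\phi_1,\omega_1,\varepsilon,\phi_2,\omega_2)$ a *scene*. Independent $\mathcal{CN}(0,\sigma^2)$ noise is added to each $S_n$, and the real and imaginary parts are quantized separately to give the data $\mathbf y$.

Label the two channels by $\gamma\in\{0,\pi/2\}$. The noiseless input of channel $\gamma$ is
$$
Z=A\cos(\theta_n-\gamma)+\varepsilon\cos(\psi_n-\gamma).
$$
The channel has a finite threshold set $\mathcal T_\gamma$ and reports the cell containing its noisy input. A $B$-bit converter has at most $2^B-1$ thresholds per channel. The uniform converter of [1] has thresholds $k\Delta$, $|k|<2^{B-1}$, in both.

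The quantizer and $A>0$ are fixed, while $\sigma,\varepsilon\in[0,1]$ may depend on $N$. The four angles $\phi_1,\omega_1,\phi_2,\omega_2$ are independent and uniform on $\mathbb T$. Probabilities average over these angles and the noise.

A threshold $\tau$ is *active* if $|\tau|<A$. The amplitude $A$ is *admissible* if each channel has an active threshold and no threshold has magnitude $A$. An active $\tau\in\mathcal T_\gamma$ gives two *twin crossings* $c$, with
$$
\gamma_c=\gamma,\qquad \tau_c=\tau,\qquad a_c=\pm\arccos(\tau/A),\qquad \theta_c=\gamma_c+a_c .
$$
Note that $\sin a_c\ne0$. Let $\mathcal C$ be the set of all $\theta_c$. Let $T_1<\dots<T_r$ be the distinct nonzero magnitudes of active thresholds, over both channels, and put
$$
\vartheta_i=\arcsin(T_i/A),\qquad q=r+1 .
$$
Each $\theta_c$ is a multiple of $\pi/2$ plus one of $0,\pm\vartheta_1,\dots,\pm\vartheta_r$.

A receiver outputs a list of candidates for $\omega_2$. The probability of a nonempty list is $P_{\rm FA}$ when $\varepsilon=0$ and $P_{\rm D}$ otherwise. The list *hits* if an entry lies within $\pi/N$ of $\omega_2$, which is the tolerance used in [1]. The frequency is *identified* if the list has one entry and hits.

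## III. Limits on the Instantaneous Dynamic Range

### A. The Dynamic Range Law

Let $\varepsilon=N^{-\alpha}$ and $\sigma=N^{-\beta}$, where $\alpha>0$ and $\beta\in[0,\infty]$. The value $\beta=\infty$ means no noise. Define
$$
\alpha_{\rm det}=\frac{1+\min(\beta,1)}2,\qquad
\alpha_{\rm id}=\max\Big\{\alpha_{\rm det}-\frac\beta q,\ \frac q{q+1}\,\alpha_{\rm det}\Big\}.
$$

**Theorem 1.** *Fix a quantizer. For almost every admissible $A$, the following hold as $N\to\infty$. The receiver of Section IV, which knows $\sigma$ and a compact interval of positive amplitudes containing $A$, has $P_{\rm FA}\to0$. Moreover:*

*(a) If $\alpha<\alpha_{\rm id}$, this receiver identifies the frequency with probability tending to one.*

*(b) If $\alpha>\alpha_{\rm id}$, every receiver identifies the frequency with probability tending to zero.*

*(c) If $\alpha_{\rm id}<\alpha<\alpha_{\rm det}$, put $\lambda=\min(\alpha,\beta)-q(\alpha_{\rm det}-\alpha)>0$ and fix $\kappa>0$. With probability tending to one, this receiver hits with a list of at most $N^{\lambda+\kappa}$ entries. Every receiver limited to $N^{\lambda-\kappa}$ entries hits with probability tending to zero.*

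*(d) If $\alpha>\alpha_{\rm det}$, every receiver has $P_{\rm D}-P_{\rm FA}\to0$.*

*The impossibility statements hold for every admissible $A$, even if the receiver is told $A,\phi_1,\omega_1$ and the amplitude $\varepsilon$ being tested.*

The proof is in Section IV-C. Thus the best DR is $(20\alpha_{\rm id}+o(1))\log_{10}N$ dB.

### B. Ghost Frequencies

Put $s=\max(\sigma,\varepsilon)$. The weak tone has an appreciable effect on a sample only when $\theta_n$ is within $O(s)$ of $\mathcal C$. On those samples, multiplying the weak tone by $e^{4\mathrm jm\theta_n}$ changes it by a relative amount $O(\rho_m)$, where
$$
\rho_m=s|m|+\max_{i\le r}\|m\vartheta_i\| .
$$
The maximum is zero if $r=0$. The same multiplication moves the weak frequency by $4m\omega_1$. Define
$$
\rho=\min_{m\ge1}\rho_m,\qquad G(\delta)=\#\{m\in\mathbb Z:\rho_m\le\delta\},\qquad \eta_0=\sqrt{\frac\sigma N}+\frac1N .
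$$

**Proposition 1.** *For admissible $A$ and $s,\delta\in(0,1]$,*
$$
\delta^q/s\lesssim G(\delta)\lesssim(1+\delta/\rho)^q,\qquad \rho\lesssim s^{1/q}.
$$
*For almost every admissible $A$, $\rho=s^{1/q+o(1)}$ as $s\to0$.*

*Proof.* See Appendix A. ∎

**Theorem 2.** *For admissible $A$ there are $C,\varepsilon_0>0$ such that the following hold for all $N$, $\sigma\in[0,1]$ and $0<\varepsilon\le\varepsilon_0$. The receiver may be told $A,\phi_1,\omega_1$ and the amplitude $\varepsilon$ being tested.*

*(a) $|P_{\rm D}-P_{\rm FA}|\le C(\varepsilon/\eta_0+1/N)$.*

*(b) If $M$ is a nonempty subset of $\{m:\rho_m\le\delta\}$, a list of at most $\ell$ entries hits with probability at most*
$$
\frac{\ell}{|M|}+\frac{|M-M|}{N}+C\Big(\frac{\varepsilon\delta}{\eta_0}+\frac1N\Big).
$$

*(c) The probability of identification is at most $C(\varepsilon\rho/\eta_0+1/N)^{1/2}$.*

*Proof.* See Appendix C. ∎

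### C. Further Discussion on Bit-depth, Thresholds and Noise

*Bit-depth.* The formula for $\alpha_{\rm id}$ gives $\alpha_{\rm id}\le q/(q+1)$ for all $\beta$, with equality for $\beta\ge1$. A uniform converter with all thresholds active has $q=2^{B-1}$. Every $B$-bit converter has $q\le2^{B+1}-1$, with equality when all $2(2^B-1)$ thresholds are active and have distinct nonzero magnitudes. Small generic DC offsets in the two channels make the magnitudes distinct. For $\beta\ge1$ and almost every $A$ above all threshold magnitudes, $\alpha_{\rm id}$ is therefore as follows.

| Thresholds | $B=1$ | $B=2$ | $B=3$ | $B=4$ | General $B$ |
|---|---|---|---|---|---|
| Uniform | 1/2 | 2/3 | 4/5 | 8/9 | $1-1/(2^{B-1}+1)$ |
| Best fixed | 3/4 | 7/8 | 15/16 | 31/32 | $1-2^{-B-1}$ |

*Noise.* The sign quantizer has $q=1$ and $\rho=s$ for every $A$. For $\beta\le1$,
$$
\alpha_{\rm id}=\max\{(1-\beta)/2,\ (1+\beta)/4\}.
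$$
As the noise decreases, the exponent falls from $1/2$ at $\sigma=1$ to $1/3$ at $\sigma=N^{-1/3}$. It returns to $1/2$ at $\sigma=1/N$.

*Gain setting.* At high SNR, the simulations of [1] set the full scale equal to $A$. For two bits this means $A=2\Delta$, so $\vartheta_1=\pi/6$ and $s\le\rho\le12s$. By Theorem 2 and Theorem 3 below, the second bit then adds nothing to the exponent.

*Fisher information.* For $0<\beta<1$, the noncentrality parameter in [1] has mean of order $N\varepsilon^2/\sigma$. This diverges whenever $\alpha<\alpha_{\rm det}$, including the range in which no receiver finds the correct bin. Hence that parameter does not determine correct-bin performance when the noise decreases with $N$. For fixed noise the two exponents agree.

## IV. A Receiver That Attains the Limits

**Main idea.** The receiver keeps all scenes whose likelihood is within a polynomial factor of the maximum, and prefers those with the weakest second tone. A separation result shows that each survivor has its second tone at an intermodulation frequency with small $\rho_m$.

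### A. The Algorithm

The receiver knows the quantizer, $\sigma$, and bounds $0<A_-\le A\le A_+$. Put $K=2A_+/A_-$. Let $\Gamma$ be the set of scenes $\Theta'$ with
$$
A'\in[A_-,A_+]\cap(A_-+N^{-5}\mathbb Z),\qquad \varepsilon'\in[0,1]\cap N^{-5}\mathbb Z,
$$
and with all four angles in $2\pi N^{-5}\mathbb Z$. Then $|\Gamma|=O(N^{30})$. Write $p_{\Theta'}(\mathbf y)$ for the likelihood.

**Algorithm 1.**

1. In each channel choose a threshold of smallest magnitude. Let $\Re X_n,\Im X_n\in\{0,1\}$ indicate whether the two noisy inputs lie above these thresholds, and let $\bar X$ be the sample mean. Let $\tilde\omega$ maximize $|\sum_n(X_n-\bar X)e^{-\mathrm j\nu n}|$ over $\nu\in\mathbb T$.
2. Call $\Theta'\in\Gamma$ *plausible* if $\|\omega_1'-\tilde\omega\|\le1/N$ and $p_{\Theta'}(\mathbf y)\ge N^{-31}\max_{\Gamma}p(\mathbf y)$.
3. Let $\hat\varepsilon$ be the smallest $\varepsilon'$ of a plausible scene. If there is none, or if $\hat\varepsilon=0$, return the empty list.
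4. Collect the frequencies $\omega_2'$ of plausible scenes with $\varepsilon'\le K\hat\varepsilon$. Return a maximal subset whose mutual distances exceed $\pi/(2N)$.

The algorithm uses polynomially many likelihood evaluations. It is meant to establish the limit and is far too slow for practical use.

### B. Performance

Let
$$
\eta_1=\sqrt{\frac{\sigma\log N}{N}}+\frac{\log N}{N},
$$
so that $\eta_0\le\eta_1\le\eta_0\log N$ for $N\ge3$.

**Theorem 3.** *Let $A\in[A_-,A_+]$ be admissible and let $\sigma=\sigma_N\in[0,1]$ be arbitrary. Algorithm 1 has $P_{\rm FA}\to0$. If $\varepsilon=\varepsilon_N\to0$, the following also hold.*

*(a) If $\delta=\delta_N\to0$ and $\varepsilon\delta/\eta_1\to\infty$, then with probability tending to one the list hits and has at most $2G(\delta)-1$ entries.*

*(b) If $\varepsilon/\eta_1\to\infty$, then $P_{\rm D}\to1$.*

*(c) If $\varepsilon\rho/\eta_1\to\infty$, the frequency is identified with probability tending to one.*

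Theorems 2 and 3 thus match within a logarithmic factor at every admissible amplitude. The proof needs two results.

For two scenes, let $H^2(\Theta,\Theta')$ be the sum over the $2N$ real samples of $h^2=\sum_i(\sqrt{p_i}-\sqrt{p_i'})^2$, where $p_i,p_i'$ are the cell probabilities. Then $H$ satisfies the triangle inequality. The total variation distance between the two laws of $\mathbf y$ is at most $H$, and $\sum_{\mathbf y}\sqrt{p_\Theta p_{\Theta'}}\le e^{-H^2/2}$.

**Lemma 1.** *If $A$ is admissible and $\varepsilon\to0$, then $N\|\tilde\omega-\omega_1\|\to0$ in probability.*

*Proof.* See Appendix D. ∎

**Proposition 2.** *Assume the hypotheses of Theorem 3(a). With probability tending to one, every $\Theta'\in\Gamma$ with*
$$
N\|\omega_1'-\omega_1\|\le2,\qquad \varepsilon'\le K\varepsilon,\qquad H^2(\Theta,\Theta')\le101\log N \tag{1}
$$
*has $\varepsilon'\ge\varepsilon/K$ and satisfies*
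$$
N\|\omega_2'-\varsigma\omega_2-m\omega_1\|\le\delta,\qquad \rho_{4m}\le\delta \tag{2}
$$
*for some $\varsigma\in\{\pm1\}$ and $m\in\mathbb Z$ with $(\varsigma,m)\ne(-1,0)$.*

*Proof.* See Appendix E. ∎

*Proof of Theorem 3.* Round each coordinate of $\Theta$ down to obtain $\Theta^\circ\in\Gamma$. This changes each $S_n$ by $O(N^{-4})$. If $\sigma\ge N^{-3}$, Lemma 2(c) of Appendix B gives $H^2(\Theta,\Theta^\circ)=O(1/N)$. If $\sigma<N^{-3}$, then by (3) of Appendix B all noiseless inputs are at least $N^{-2}$ from the thresholds, with probability $1-O(1/N)$. On that event the same bound follows from Lemma 2(c), or trivially if $\sigma=0$.

Suppose $\mathbf y$ is drawn from $\Theta^\circ$. Markov's inequality gives, for each $\Theta'$,
$$
\Pr\{p_{\Theta'}>N^{31}p_{\Theta^\circ}\}\le N^{-31},\qquad
\Pr\{p_{\Theta'}\ge N^{-31}p_{\Theta^\circ}\}\le N^{31/2}e^{-H^2(\Theta^\circ,\Theta')/2}.
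$$
Sum the first bound over $\Gamma$, and the second over scenes with $H^2(\Theta^\circ,\Theta')>100\log N$. Both sums are $O(1/N)$. Drawing $\mathbf y$ from $\Theta$ instead changes the probability of the union by $o(1)$.

Together with Lemma 1, this shows that with probability tending to one, $\Theta^\circ$ is plausible and every plausible scene satisfies the first and third conditions in (1). In particular $\hat\varepsilon\le\varepsilon$, which gives $P_{\rm FA}\to0$.

In case (a), every scene used in Step 4 satisfies all of (1). Proposition 2 gives $K\hat\varepsilon\ge\varepsilon$, so $\Theta^\circ$ is one of these scenes and the list hits. Once $\delta<\pi/4$, each pair $(\varsigma,m)$ in (2) accounts for at most one entry. There are at most $2G(\delta)-1$ such pairs.

For (b), take $\delta=(\eta_1/\varepsilon)^{1/2}$. For (c), take $\delta=(\rho\eta_1/\varepsilon)^{1/2}$. Then $\delta/\rho\to0$, so $G(\delta)=1$ eventually, and $\delta\to0$ because $\rho\le1+\pi$. ∎

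### C. Proof of Theorem 1

Both $\eta_0$ and $\eta_1$ equal $N^{-\alpha_{\rm det}+o(1)}$, and $s=N^{-\min(\alpha,\beta)}$. By Proposition 1, for almost every admissible $A$,
$$
\varepsilon\rho/\eta_i=N^{\alpha_{\rm det}-\alpha-\min(\alpha,\beta)/q+o(1)},\qquad i=0,1 .
$$
The limiting exponent has the sign of $\alpha_{\rm id}-\alpha$. Parts (a), (b) and (d) follow from Theorems 3(c), 2(c) and 2(a).

For (c), let $\kappa'>0$ be small. With $\delta=N^{\alpha-\alpha_{\rm det}+\kappa'}$, Theorem 3(a) applies and $G(\delta)\le N^{\lambda+q\kappa'+o(1)}$. With $\delta=N^{\alpha-\alpha_{\rm det}-\kappa'}$, the set $M=\{m:\rho_m\le\delta\}$ has $|M|\gtrsim N^{\lambda-q\kappa'}$. Also $|M-M|\le4\delta/s+1=o(N)$, because $\alpha<1$. Theorem 2(b) gives the converse.

The impossibility arguments use only $\rho\lesssim s^{1/q}$ and $G(\delta)\gtrsim\delta^q/s$, which hold for every admissible $A$. ∎

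## V. Conclusion

For two tones with random frequencies and phases, a fixed quantizer has separate limits for detecting the weak tone and for identifying its frequency. The detection exponent depends only on the noise. The identification exponent also depends on the arithmetic of the crossing angles, and so, for almost every admissible amplitude, on the number of distinct nonzero threshold magnitudes crossed. Knowing the strong tone improves neither exponent.

The results give exponents, not numerical DR values for short records. Three questions remain open: the logarithmic gap, scenes with several strong tones, and whether a fast method such as GNOMP attains the limits.

## VI. Appendix

### A. Proof of Proposition 1

Partition $\mathbb T^r$ into $O(\delta^{-r})$ cubes of side at most $\delta/2$. There are at least $\delta/(2s)$ integers in $[0,\delta/(2s)]$, so some cube contains $(m\vartheta_i)_i$ for $\gtrsim\delta^q/s$ of them. Subtracting one such integer from all of them gives the lower bound on $G$.

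Taking $\delta$ to be a large multiple of $s^{1/q}$ gives $G(\delta)\ge2$, hence $\rho\le\delta$. If this $\delta$ exceeds one, use $\rho\le1+\pi$ instead.

The points $(sm,m\vartheta_1,\dots,m\vartheta_r)\in\mathbb R\times\mathbb T^r$ are $\rho$-separated in the metric that defines $\rho_m$. Comparing volumes gives the upper bound on $G$.

If $r=0$, then $\rho=s$. For $r\ge1$ we use the following theorem of Kleinbock and Margulis [15], stated in its equivalent simultaneous form.

> If $f_1,\dots,f_r$ are real analytic on an open interval and $1,f_1,\dots,f_r$ are linearly independent over $\mathbb R$, then for almost every $A$ and every $\kappa>0$, only finitely many $m\ge1$ satisfy $\max_i\operatorname{dist}(mf_i(A),\mathbb Z)<m^{-1/r-\kappa}$.

Apply it to $f_i=\vartheta_i/2\pi$ on each interval of admissible amplitudes. To check independence, differentiate a linear relation to get $\sum_ic_iT_i(A^2-T_i^2)^{-1/2}=0$. If $i$ is the largest index with $c_i\ne0$, this identity continues analytically to all $A>T_i$. It fails as $A\downarrow T_i$, so no such index exists.

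Hence $\rho_m\gtrsim sm+m^{-1/r-\kappa}$ for $m\ge1$, with a constant depending on $\kappa$. Minimizing over $m$ gives $\rho\gtrsim s^{1/q+\kappa}$. ∎

### B. Estimates for One Quantized Sample

At an admissible amplitude, the strong tone meets the active thresholds transversally and stays away from the others. So there is $\varepsilon_0>0$ such that, for uniform $\theta$, all $x>0$ and all $|v|\le2\varepsilon_0$,
$$
\Pr\{\operatorname{dist}(A\cos(\theta-\gamma)+v,\mathcal T_\gamma)\le x\}\lesssim x. \tag{3}
$$
For the same reason, every $\theta$ satisfies
$$
\operatorname{dist}(\theta,\mathcal C)\lesssim\operatorname{dist}(A\cos(\theta-\gamma),\mathcal T_\gamma). \tag{4}
$$

**Lemma 2.** *Let $Z,Z'$ be two noiseless inputs to a channel with a threshold $\tau$. Put $v=Z-\tau$ and $v'=Z'-\tau$.*

*(a) If $vv'<0$ and $|v|\ge\sigma$, then $h^2\gtrsim1$.*

*(b) If $\sigma>0$ and $|v|\le C\sigma$, then $h^2\gtrsim\min\{1,(v-v')^2/\sigma^2\}$, with a constant depending on $C$.*

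*(c) If $\sigma>0$ and the segment from $Z$ to $Z'$ stays at distance at least $Y\ge0$ from all thresholds, then $h^2\lesssim(Z-Z')^2\sigma^{-2}e^{-Y^2/2\sigma^2}$.*

*Proof.* With $\Phi$ the standard normal distribution function, $h\ge|\Phi(\sqrt2v/\sigma)-\Phi(\sqrt2v'/\sigma)|$. This gives (a) and (b).

For (c), $h$ is at most the integral of $\frac12\sqrt I$ along the segment, where $I=\sum_i\dot p_i^2/p_i$ is the Fisher information. Write the noise as $\sigma g/\sqrt2$ with $g$ standard normal. Then $\dot p_i=(\sqrt2/\sigma)\,\mathrm E[g;\text{cell }i]$. By Cauchy–Schwarz, the cells not containing the noiseless input contribute at most
$$
2\sigma^{-2}\,\mathrm E[g^2;\ |g|\ge\sqrt2Y/\sigma]\lesssim\sigma^{-2}e^{-Y^2/2\sigma^2}.
$$
The remaining cell has probability $\gtrsim1$, since $\sigma\le1$. Its derivative is minus the sum of the others, so its contribution obeys the same bound. ∎

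### C. Proof of Theorem 2

**Lemma 3.** *Let $0<\varepsilon\le\varepsilon_0$, and let $D_n$ be complex functions of the four angles with*
$$
|D_n|\le\min\{2\varepsilon,\ \kappa(1+\operatorname{dist}(\theta_n,\mathcal C)/s)\}.
$$
*The total variation distance between the laws of $\mathbf y$ for the signals $S_n$ and $S_n+D_n$ has mean $\lesssim\kappa/\eta_0+1/N$.*

*Proof.* Fix a real sample and let $Y=\operatorname{dist}(Z,\mathcal T_\gamma)$. By (4) and $\varepsilon\le s$, we have $|D_n|\le C_1\kappa(1+Y/s)$ for a constant $C_1$. We may assume $C_1\kappa\le\eta_0/4$, since otherwise the claim is trivial.

Suppose $\sigma\ge1/N$. Then $\eta_0\le2\sqrt{\sigma/N}\le2\sigma$, so $|D_n|\le(\sigma+Y)/2$. Lemma 2(c) gives
$$
h^2\lesssim\kappa^2\sigma^{-2}(1+Y/\sigma)^2e^{-(Y-\sigma)_+^2/8\sigma^2}\lesssim\kappa^2\sigma^{-2}e^{-Y/\sigma}.
$$
Conditioning on $\psi_n$ and using (3) gives $\mathrm Ee^{-Y/\sigma}\lesssim\sigma$. Thus $\mathrm EH^2\lesssim N\kappa^2/\sigma\lesssim\kappa^2/\eta_0^2$, which suffices.

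Suppose $\sigma<1/N$, so that $\eta_0\le2/N$. Use the same noise for both signals. Let $W$ be the noise in the sample and put $Y'=\operatorname{dist}(Z+W,\mathcal T_\gamma)$. The outputs can differ only if $Y'\le|D_n|$.

This inequality implies $Y'\lesssim\kappa(1+|W|/s)$. Indeed, if $C_1\kappa\ge s/2$, then $|D_n|\le2s\lesssim\kappa$. Otherwise $|D_n|\le C_1\kappa(1+|W|/s)+Y'/2$.

Apply (3) conditionally on $\psi_n$ and $W$. The outputs differ with probability $\lesssim\kappa+\Pr\{|W|>\varepsilon_0\}\lesssim\kappa+N^{-2}$. Summing over the $2N$ samples finishes the proof. ∎

For Theorem 2(a), take $D_n=-\varepsilon e^{\mathrm j\psi_n}$ and $\kappa=\varepsilon$.

For (b), let $\Theta_m$ be $\Theta$ with $(\phi_2,\omega_2)$ replaced by $(\phi_2+4m\phi_1,\omega_2+4m\omega_1)$. It has the same distribution as $\Theta$ and the same strong tone. Its signal differs by $D_n=\varepsilon e^{\mathrm j\psi_n}(e^{4\mathrm jm\theta_n}-1)$, and
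$$
|D_n|\le\varepsilon\|4m\theta_n\|\le4\varepsilon\rho_m\big(1+\operatorname{dist}(\theta_n,\mathcal C)/s\big).
$$
Let $E_m$ be the event that the list, computed from the data of $\Theta$, has an entry within $\pi/N$ of $\omega_2+4m\omega_1$. Evaluating the hit probability under $\Theta_m$ and applying Lemma 3 gives
$$
\Pr\{\text{hit}\}\le\Pr(E_m)+C(\varepsilon\delta/\eta_0+1/N),\qquad m\in M .
$$
For $k\ne0$ we have $\Pr\{\|4k\omega_1\|\le2\pi/N\}\le2/N$. So, outside an event of probability at most $|M-M|/N$, the frequencies $\omega_2+4m\omega_1$ are more than $2\pi/N$ apart. At most $\ell$ of the $E_m$ can then occur. Averaging over $m\in M$ proves (b).

For (c), let $m$ attain $\rho$. Apply (b) with $\ell=1$, $M=\{0,m,\dots,(k-1)m\}$, $\delta=k\rho$ and $k=\lceil(\varepsilon\rho/\eta_0+1/N)^{-1/2}\rceil$. ∎

### D. Proof of Lemma 1

By passing to subsequences, we may assume $\sigma\to\sigma_\infty$. Fix the angles with $\omega_1/2\pi$ irrational. Let $f(\theta)$ be the mean of $X_n$ for the signal $Ae^{\mathrm j\theta}$ and noise level $\sigma_\infty$.

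The real and imaginary parts of $f$ are mixtures of indicators of arcs centered at $0$ and $\pi/2$. Their random half-lengths $a,a'\in[0,\pi]$ lie in $(0,\pi)$ with positive probability, because the chosen thresholds are active. The Fourier coefficients are
$$
f_m=\frac{\mathrm E\sin ma+\mathrm j^{1-m}\,\mathrm E\sin ma'}{\pi m},\qquad m\ne0 .
$$
Clearly $|f_{-1}|<f_1$ and $f_m\to0$. Also $|\sin ma|<|m|\sin a$ for $|m|\ge2$ and $0<a<\pi$. Hence $\sup_{m\ne0,1}|f_m|<f_1$.

Equidistribution of $\theta_n$ gives $N^{-1}\sum_n|\mathrm EX_n-f(\theta_n)|\to0$. Hoeffding's inequality on a grid of $N^2$ frequencies gives $\sup_\nu|N^{-1}\sum_n(X_n-\mathrm EX_n)e^{-\mathrm j\nu n}|\to0$ in probability.

Now approximate $f$ in $L^1$ by its Fourier sum of degree $m_0$, and use equidistribution again. Uniformly in $\nu$, with an error that is arbitrarily small in probability for large $m_0$ and then large $N$, the normalized statistic of Step 1 equals
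$$
\sum_{0<|m|\le m_0}f_me^{\mathrm jm\phi_1}\mathcal K_N(m\omega_1-\nu),\qquad \mathcal K_N(x)=\frac1N\sum_ne^{\mathrm jxn}.
$$
The frequencies $m\omega_1$ are distinct, so at each $\nu$ all terms but one are $O(1/N)$. The claim follows from the gap below $f_1$ and the standard bound
$$
1-|\mathcal K_N(x)|^2\gtrsim\min\{1,N^2\|x\|^2\},\qquad N\ge2. \tag{5}
$$
∎

### E. Proof of Proposition 2

Suppose the failure probability stays positive along a subsequence. We may assume that $\sigma$ converges and that $\sigma/\varepsilon$ converges in $[0,\infty]$. Along any further deterministic subsequence, failure occurs infinitely often for a set of angles of positive measure.

We will fix such angles outside a null set, together with scenes $\Theta'=\Theta'_N$ that satisfy (1) and violate the conclusion. We then show that the conclusion holds along a further subsequence. Once these choices are made, constants may depend on them, and we pass to subsequences freely.

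#### 1) Noise bounded away from zero

Fix angles with $\omega_1\ne\omega_2$. By Lemma 2(b), $\sum_n|S_n-S_n'|^2=O(\log N)$. Apply the three-tap filter with response $P(\nu)=(e^{\mathrm j\nu}-e^{\mathrm j\omega_1})(e^{\mathrm j\nu}-e^{\mathrm j\omega_1'})$. It removes both strong tones, and $|P(\omega_2)|$ is bounded below. Therefore
$$
\frac1{N-2}\sum_{n=0}^{N-3}\big|1-\zeta e^{\mathrm jn(\omega_2'-\omega_2)}\big|^2=O\Big(\frac{\log N}{N\varepsilon^2}\Big)=o(\delta^2)
$$
for some $\zeta$ with $|\zeta|=\varepsilon'|P(\omega_2')|/(\varepsilon|P(\omega_2)|)$.

The left side is at least $1-|\mathcal K_{N-2}(\omega_2'-\omega_2)|^2$, and also at least $(1-|\zeta|)^2$. By (5), $N\|\omega_2'-\omega_2\|=o(\delta)$, and then $\varepsilon'/\varepsilon\to1$. The conclusion holds with $(\varsigma,m)=(1,0)$.

From now on, $s\to0$.

#### 2) Typical angles

Put
$$
\Lambda=(\varepsilon\delta/\eta_1)^{1/2},\qquad w=\max\{\sigma,\ \Lambda\log N/N\},\qquad R=(Ns/\log N)^{1/2}.
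$$
Then $\Lambda\to\infty$ and $\Lambda\eta_1=o(\varepsilon\delta)$. So eventually $\sigma\le w\le s$, while $Nw/\log N\to\infty$ and $R\to\infty$.

Let $t_n=n/N$. For a given crossing $c$, let $u_n\in(-\pi,\pi]$ represent $\theta_n-\theta_c$. Let $v_n,v_n'$ be the noiseless inputs of channel $\gamma_c$ under $\Theta,\Theta'$, minus $\tau_c$.

For a width $\tilde w\in\{w,s\}$ and $(z,\psi)\in[-2,2]\times\mathbb T$, let $u_c(z,\psi)$ be the solution near zero of
$$
A\cos(a_c+u)+\varepsilon\cos\psi=\tau_c+\tilde wz. \tag{6}
$$
Then $u_c=U_c(\tilde wz-\varepsilon\cos\psi)$, where $U_c$ is a fixed smooth function with $U_c(0)=0$ and $U_c'(0)\ne0$.

Let $\Omega=[0,1]\times[-2,2]\times\mathbb T$. Say that sample $n$ *sits at* $(t_n,z,\psi_n-\gamma_c)\in\Omega$ if $u_n=u_c(z,\psi_n-\gamma_c)$. Such a sample has $v_n=\tilde wz$ and $u_n=O(s)$.

Define the symmetric, subadditive function
$$
\|\nu\|_*=\min_{m\in\mathbb Z}\big(N\|\nu-m\omega_1\|+s|m|\big).
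$$
Each of the following countably many events has probability tending to one.

- **(T1)** For given $c$, $\tilde w$ and a box in $\Omega$ with rational endpoints and positive volume, $\gtrsim N\tilde w$ samples sit in the box. The constant depends on the box.
- **(T2)** $N\|m\omega_1\|+s|m|\ge R$ for all $m\ne0$.
- **(T3)** For a given integer $i\ne0$, $\|i\omega_2\|_*\ge R$.

For (T1), the points $(\theta_n,\psi_n)$ are uniform on $\mathbb T^2$ and pairwise independent. The count therefore has mean of order $N\tilde w$ and variance at most its mean, so Chebyshev's inequality applies. For (T2) and (T3), a union bound over $|m|\le R/s$ gives failure probability $O(R^2/(Ns))=O(1/\log N)$.

By Borel–Cantelli along a sparse subsequence, almost surely each event holds eventually. Fix angles with this property, with $\omega_1/2\pi$ irrational, and with infinitely many failures.

Put $x_n=u_n/s$. For $f\in C_c^\infty((0,1)\times\mathbb R)$, define
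$$
\mathcal S(f,\nu)=\frac{2\pi}{Ns}\sum_nf(t_n,x_n)e^{\mathrm j\nu n}.
$$
For small $s$, Poisson summation in both variables gives
$$
\mathcal S(f,\nu)=\sum_{m,l\in\mathbb Z}e^{\mathrm jm(\phi_1-\theta_c)}\,\hat f\big(N(2\pi l-\nu-m\omega_1),\,sm\big),
$$
where $\hat f$ is the Fourier transform on $\mathbb R^2$. By (T2), the arguments of $\hat f$ are $R$-separated in the $\ell^1$ norm. Their distance from the origin is at least $\|\nu\|_*$. Since $|\hat f(\mathbf k)|\lesssim\|f\|_{C^4}(1+|\mathbf k|)^{-4}$ for $f$ supported in a fixed compact set,
$$
|\mathcal S(f,\nu)|\lesssim\frac{\|f\|_{C^4}}{(1+\|\nu\|_*)^2},\qquad \mathcal S(f,0)=\int f+O\big(\|f\|_{C^4}R^{-2}\big). \tag{7}
$$

#### 3) The strong tones agree near the crossings

Write $\theta_n'-\theta_n=d(t_n)$ modulo $2\pi$, where $d(t)=d_0+d_1t$, $|d_0|\le\pi$ and $|d_1|\le2$. We may assume $d\to d_\infty$ and $A'\to A'_\infty>0$.

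The points $(t_n,\theta_n)$ are equidistributed. By Lemma 2(a) and (1), each active $\tau$ therefore satisfies
$$
(A\cos a-\tau)\big(A'_\infty\cos(a+d_\infty(t))-\tau\big)\ge0\qquad\text{for all }a,t .
$$
Otherwise $\gtrsim N$ samples would each contribute a constant to $H^2$.

The second factor must vanish where the first changes sign, at $a=\pm\arccos(\tau/A)$. Subtracting these two equations gives $\sin d_\infty(t)=0$. An odd multiple of $\pi$ would give the two factors opposite signs. Hence $d_\infty\equiv0$.

Next let $F_c(t)=A'\cos(a_c+d(t))-\tau_c$. Its derivative is $-A'd_1(\sin a_c+o(1))$, so $|d_1|\lesssim\sup|F_c|$. It follows that $F_c$ has one sign, and magnitude at least $\frac12\sup|F_c|$, on an interval of fixed length.

Suppose $\sup|F_c|/s\to\infty$. Apply (T1) with width $s$, with $t$ in that interval, and with $1\le|z|\le2$ of the sign opposite to $F_c$. These $\gtrsim Ns$ samples have $v_n'=F_c(t_n)+O(s)$, so $v_nv_n'<0$ and $|v_n|\ge\sigma$. This contradicts (1). Therefore
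$$
d_0\to0,\qquad d_1=O(s),\qquad \sup|F_c|=O(s). \tag{8}
$$

#### 4) The second frequency is an intermodulation frequency

We show that $\|\omega_2'-\varsigma\omega_2\|_*$ is bounded for some sign $\varsigma$. Fix a crossing $c$.

*Case $\varepsilon=O(\sigma)$.* Here $s$ and $\sigma$ are comparable. Fix a nonzero test function $f\ge0$. Then
$$
v_n'-v_n=F(t_n,x_n)+\varepsilon'\cos(\psi_n'-\gamma_c)-\varepsilon\cos(\psi_n-\gamma_c), \tag{9}
$$
where $F(t,x)=A'\cos(a_c+sx+d(t))-A\cos(a_c+sx)$. By (8), $\|fF\|_{C^4}=O(s)$.

On the support of $f$, both $v_n$ and $v_n'$ are $O(\sigma)$. Lemma 2(b), (1), (7) and Cauchy–Schwarz give
$$
\frac1{Ns}\sum_nf(t_n,x_n)|v_n'-v_n|\lesssim\Big(\frac{\sigma^2\log N}{Ns}\Big)^{1/2}=o(\varepsilon).
$$
Multiply (9) by $\frac{2\pi}{Ns}f(t_n,x_n)e^{-\mathrm j(\psi_n-\gamma_c)}$ and sum over $n$. By (7) and (T3), the first term on the right contributes $O(s/R^2)=O(\log N/N)=o(\varepsilon)$. The last contributes $-\frac\varepsilon2(\int f+o(1))$.

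The middle term must therefore have size $\gtrsim\varepsilon$. Since $\varepsilon'\le K\varepsilon$, one of $|\mathcal S(f,\pm\omega_2'-\omega_2)|$ is bounded below. The claim follows from (7).

*Case $\sigma=o(\varepsilon)$.* Here $s=\varepsilon$ eventually. By a diagonal argument, each sequence $\|i\omega_2+k\omega_2'\|_*$, $(i,k)\in\mathbb Z^2$, is either bounded or tends to infinity. The bounded pairs form a subgroup $\mathcal R$. By (T3), it meets $\mathbb Z\times\{0\}$ only at zero. So either $\mathcal R=\{0\}$, or $\mathcal R=\mathbb Z(i_0,k_0)$ with $k_0\ge1$.

In the second case, $i_0\omega_2+k_0\omega_2'=m\omega_1+\xi/N$ modulo $2\pi$, with $\xi$ and $sm$ bounded. Hence
$$
i_0(\psi_n-\gamma_c)+k_0(\psi_n'-\gamma_c)=L_N(t_n,x_n)\pmod{2\pi}
$$
for affine functions $L_N$ with bounded coefficients. We may assume $L_N\to L$.

Place mass $2\pi/(Ns)$ at each point $(t_n,x_n,\psi_n-\gamma_c,\psi_n'-\gamma_c)$. By (7), the integral of $f(t,x)e^{\mathrm j(i\psi+k\psi')}$ against this measure tends to zero if $(i,k)\notin\mathcal R$. It tends to $\int fe^{\mathrm jlL}$ if $(i,k)=l(i_0,k_0)$, and in particular to $\int f$ if $(i,k)=0$.

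The measures therefore converge vaguely to a measure $\mu$ that is Lebesgue in $(t,x)$. Given $(t,x)$, it is uniform on $\mathbb T^2$ if $\mathcal R=\{0\}$, and otherwise uniform on the coset
$$
i_0\psi+k_0\psi'=L(t,x)\pmod{2\pi}. \tag{10}
$$
If $\mathcal R=\{0\}$, set $(i_0,k_0)=(0,1)$ and $L=0$. In both cases the support of $\mu$ contains the set (10).

By (8), $v_n/s$ and $v_n'/s$ are given, up to errors that vanish uniformly for bounded $x$, by
$$
V=px+\cos\psi,\qquad V'=p'x+L_0(t)+b\cos\psi'.
$$
Here $p=-A\sin a_c$ and $p'=-A_\infty'\sin a_c$ are nonzero, $L_0$ is affine, and $b=\lim\varepsilon'/\varepsilon\ge0$.

We have $VV'\ge0$ on the support of $\mu$. Otherwise Lemma 2(a) would give $H^2\gtrsim Ns$, contrary to (1).

Solve (10) as $\psi'=(L(t,x)-i_0\psi+2\pi l)/k_0$, with $\psi\in\mathbb R$ and $l\in\mathbb Z$. On each branch, $V$ changes sign at $x=-\cos\psi/p$, so $V'$ vanishes there. Fix $t$ and put $\Psi(\psi)=(L(t,-\cos\psi/p)-i_0\psi)/k_0$. Then
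$$
b\cos\big(\Psi(\psi)+2\pi l/k_0\big)=(p'/p)\cos\psi-L_0(t)\qquad\text{for all }\psi,l. \tag{11}
$$
The right side is nonconstant, so $b>0$.

If $i_0=0$, then (11) equates a bounded entire function of the real variable $X=\cos\psi$ with a nonconstant affine function on $[-1,1]$. Analytic continuation to all real $X$ rules this out. So $i_0\ne0$, and in particular $\mathcal R\ne\{0\}$.

Now $\Psi$ takes every real value. Since the right side of (11) does not depend on $l$, we get $k_0=1$. Over one period of $\psi$, the function $\Psi$ then changes by $2\pi|i_0|$. The left side of (11) thus attains its maximum at least $|i_0|$ times per period, while the right side does so once. Hence $|i_0|=1$, which proves the claim.

#### 5) The mismatch controls its own gradient

By the preceding step,
$$
\omega_2'=\varsigma\omega_2+m\omega_1+\xi/N,\qquad \psi_n'=\varsigma\psi_n+m\theta_n+\xi t_n+\chi\pmod{2\pi},
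$$
where $\xi$ and $sm$ are bounded and $\chi$ does not depend on $n$.

Use width $w$ in (6) and write $u=u_c(z,\psi)$. Then $u$ and its gradient are $O(s)$, and $\partial_zu=O(w)$. A sample sitting at $(t,z,\psi)$ has $v_n'-v_n=D_c(t,z,\psi)$, where
$$
D_c=A'\cos(a_c+u+d(t))-A\cos(a_c+u)+\varepsilon'\cos(\psi+g_c)-\varepsilon\cos\psi
$$
and
$$
g_c=\chi_c+\varsigma(\xi t+mu),\qquad \chi_c=\gamma_c+\varsigma(m\theta_c+\chi-\gamma_c). \tag{12}
$$
Let $\kappa=\max_c\sup_\Omega|D_c|$.

The function $u$ is even in $\psi$. Reflecting $\psi$ therefore cancels both strong tones exactly:
$$
D_c(t,z,-\psi)-D_c(t,z,\psi)=2\varepsilon'\sin\psi\,\sin g_c .
$$
For $\psi\in[\pi/3,2\pi/3]$ and $|z|\le2$, the quantity $wz-\varepsilon\cos\psi$ covers $[-s/2,s/2]$. So $\varepsilon'|\sin g_c|\le2\kappa$ on a rectangle $0\le t\le1$, $|u|\le c_0s$, with $c_0>0$ fixed. Consequently, for some integer $k_c$,
$$
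\varepsilon'\big(|\xi|+s|m|+|\chi_c-k_c\pi|\big)=O(\kappa). \tag{13}
$$
To see this, suppose first that $|\sin g_c|\le1/2$ on the rectangle. Then the affine function $g_c$ stays within $2|\sin g_c|$ of a single multiple $k_c\pi$, and (13) follows by evaluating at $(t,u)=(0,0),(1,0),(0,c_0s)$. Otherwise $\varepsilon'\le4\kappa$, and the bracket in (13) is bounded when $k_c\pi$ is nearest to $\chi_c$.

We now simplify $D_c$, allowing errors that are $O(\kappa)$ in $C^1(\Omega)$. By (13), we may replace $\varepsilon'\cos(\psi+g_c)$ by $(-1)^{k_c}\varepsilon'\cos\psi$. Comparing $t=0$ with $t=1$ then gives $d_1=O(\kappa)$, because $\sin a_c\ne0$. So we may also replace $d(t)$ by $d_0$. What remains is
$$
b_1\cos(a_c+u)-b_2\sin(a_c+u)+\big((-1)^{k_c}\varepsilon'-\varepsilon\big)\cos\psi,
$$
with $b_1=A'\cos d_0-A$ and $b_2=A'\sin d_0$.

At $z=0$ and $\psi=\pi/2$ we have $u=0$. Subtracting the values at two twin crossings gives $b_2=O(\kappa)$, so the $b_2$ term may be dropped. Substituting (6) leaves
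$$
\frac{b_1}{A}(\tau_c+wz)+\Big((-1)^{k_c}\varepsilon'-\frac{\varepsilon A'\cos d_0}{A}\Big)\cos\psi .
$$
This combination of $1$, $z$ and $\cos\psi$ is $O(\kappa)$ on $\Omega$, so each of its three coefficients is $O(\kappa)$. We conclude that
$$
\sup_\Omega|\nabla D_c|=O(\kappa),\qquad (-1)^{k_c}\varepsilon'-\frac{\varepsilon A'\cos d_0}{A}=O(\kappa). \tag{14}
$$

#### 6) The mismatch is small

We claim that $\kappa=O(\Lambda\eta_1)$, and may assume $\kappa>0$. By (14), for some crossing $c$ there is a box of fixed size on which $D_c$ has one sign and $|D_c|\ge\kappa/2$. Along a subsequence, we may take it to be a fixed box with rational endpoints.

Suppose $w=\sigma$. Then (T1), Lemma 2(b) and (1) give
$$
N\sigma\min\{1,\kappa^2/\sigma^2\}\lesssim\log N.
$$
Since $N\sigma/\log N\to\infty$, it follows that $\kappa\lesssim\sqrt{\sigma\log N/N}\le\eta_1$.

Suppose instead that $w=\Lambda\log N/N>\sigma$, and that $\kappa/w\to\infty$. Since $\varepsilon'|m|$ is bounded and $\partial_zu=O(w)$, we have $\partial_zD_c=O(w)$. So eventually $D_c$ has one sign and $|D_c|>3w$ for every $z\in[-2,2]$, whenever $(t,\psi)$ lies in the projection of the box.

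Choose $1\le|z|\le2$ with the sign opposite to $D_c$. By (T1), $\gtrsim Nw$ samples then have $v_nv_n'<0$ and $|v_n|\ge\sigma$. Lemma 2(a) gives $H^2\gtrsim\Lambda\log N$, contrary to (1). Hence $\kappa=O(w)=O(\Lambda\eta_1)$.

#### 7) Completion of the proof

We now have $\kappa=o(\varepsilon\delta)$. By (14), every $k_c$ is even and $\varepsilon'/\varepsilon=A'/A+o(1)$. Thus $\varepsilon'\ge\varepsilon/K$ eventually. Then (13) gives
$$
|\xi|+s|m|+\max_c\|\chi_c\|=o(\delta).
$$
By (12), the values of $\chi_c$ at twin crossings differ by $\pm2ma_c$. When $|\tau_c|=T_i$, we have $4ma_c=\pm4m\vartheta_i$ modulo $2\pi$. Hence $\rho_{4m}=o(\delta)$, and (2) holds eventually.

Finally, if $(\varsigma,m)=(-1,0)$, then $\chi_c=2\gamma_c-\chi$. These values differ by $\pi$ between the two channels, so they cannot all tend to zero modulo $2\pi$.

The conclusion of Proposition 2 therefore holds along a subsequence, contradicting the choice of $\Theta'_N$. ∎

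## References

[1] J. Zhu, H. Zhang, N. Zhang, J. Fang and F. Qu, "Line spectrum estimation and detection with few-bit ADCs: Theoretical analysis and generalized NOMP algorithm," arXiv:2307.00491, 2023.

[2] J. Tsui and C. H. Cheng, *Digital Techniques for Wideband Receivers*, 3rd ed., SciTech Publishing, 2015.

[3] J. J. Jones, "Hard-limiting of two signals in random noise," *IEEE Trans. Inf. Theory*, vol. 9, no. 1, pp. 34–42, 1963.

[4] W. Sollfrey, "Hard limiting of three and four sinusoidal signals," RAND Corporation, RM-4653, 1965.

[5] B. Jin, J. Zhu, Q. Wu, Y. Zhang and Z. Xu, "One-bit LFMCW radar: Spectrum analysis and target detection," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 56, no. 4, pp. 2732–2750, 2020.

[6] A. Høst-Madsen and P. Händel, "Effects of sampling and quantization on single-tone frequency estimation," *IEEE Trans. Signal Process.*, vol. 48, no. 3, pp. 650–662, 2000.

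[7] H. Fu and Y. Chi, "Quantized spectral compressed sensing: Cramér–Rao bounds and recovery algorithms," *IEEE Trans. Signal Process.*, vol. 66, no. 12, pp. 3268–3279, 2018.

[8] N. Zhang, J. Zhu and Z. Xu, "Gridless multisnapshot variational line spectral estimation from coarsely quantized samples," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 59, no. 3, pp. 2979–2993, 2023.

[9] Y.-H. Xiao, D. Ramírez, X. Ke, L. Huang and H. C. So, "One-bit coherent distributed radar detection in clutter via velocity-plane search: Vanishing loss and EEC-calibrated thresholding," arXiv:2610.25911, 2026.

[10] N. T. Thao and M. Vetterli, "Deterministic analysis of oversampled A/D conversion and decoding improvement based on consistent estimates," *IEEE Trans. Signal Process.*, vol. 42, no. 3, pp. 519–531, 1994.

[11] T. Feuillen, C. Xu, J. Louveaux, L. Vandendorpe and L. Jacques, "Quantity over quality: Dithered quantization for compressive radar systems," *IEEE Radar Conference*, 2019.

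[12] S. Dirksen, W. Li and J. Maly, "Subspace and DOA estimation under coarse quantization," arXiv:2502.17037, 2025.

[13] C. S. Güntürk and W. Li, "Quantization for spectral super-resolution," arXiv:2103.00079, 2021.

[14] T. Koch and A. Lapidoth, "At low SNR asymmetric quantizers are better," arXiv:1201.2523, 2012.

[15] D. Y. Kleinbock and G. A. Margulis, "Flows on homogeneous spaces and Diophantine approximation on manifolds," *Ann. of Math.*, vol. 148, no. 1, pp. 339–360, 1998.

[16] L. Le Cam, "Convergence of estimates under dimensionality restrictions," *Ann. Statist.*, vol. 1, no. 1, pp. 38–53, 1973.
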